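# Telling the hidden causes of an effect from its covariance spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the covariance matrix of a single high-dimensional variable reveals about its unobserved causes. We consider linear causal networks with independent Gaussian structure matrices and isotropic noise at every node. For every acyclic graph, all rational ratios of dimensions and almost all coupling strengths, the true network is the sparsest one that produces the limiting eigenvalue distribution of this one matrix. It is unique up to rescaling hidden variables and reversing certain explicitly described subgraphs. The spectrum thus yields the number of hidden ancestors, their dimensions and the weighted graph among them. We also determine what remains identifiable when some mechanisms are deterministic.

## 1 Motivation

The trace method of Janzing, Hoyer and Schölkopf [1] decides which of two vector-valued variables is the cause. It assumes that the structure matrix was chosen independently of the covariance matrix of its input. One consequence derived in [1] is that a deterministic link approximately adds its own anisotropy to that of the cause. An effect therefore carries a record of its causal history. How detailed is this record? Does it contain only the accumulated anisotropy, or can the history be read off when nothing but the effect is observed?

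Later work connected the method with free probability and used it to detect a hidden common cause [2], sharpened its concentration bounds [3], and estimated the strength of confounding by related arguments [4]. These methods need joint observations of both variables, and they do not reconstruct a hidden graph.

In random matrix theory, the spectra produced by deterministic chains are known [5, 6]. The closest inverse result that we know is due to Hayase [7], who identifies the parameters of two fixed architectures, the compound Wishart and the signal-plus-noise model, from their spectra. For random matrices shaped like a Young diagram, the spectrum does not always determine the shape [8].

We treat the case where the architecture is an arbitrary unknown directed acyclic graph (DAG). Our strategy is to recover the paths first and the graph from its paths. It resembles that of Gutkin and Smilansky [9] for Laplacians on metric graphs, although the tools are different.

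An example shows what to look for. Let $U,X,Y$ be $n$-dimensional, each with its own isotropic noise, and compare
$$U\to X\to Y\qquad\text{with}\qquad U\to Y\leftarrow X .$$
Draw the structure matrices with independent Gaussian entries, as in the simulations of [1]. For a fixed unit vector $\psi$, the variance $\langle\psi,C_{YY}\psi\rangle$ is then distributed as
$$\sigma+\alpha\chi_1+\beta\chi_1\chi_2\qquad\text{or}\qquad\sigma+\alpha\chi_1+\beta\chi_2,$$
respectively. Here $\sigma,\alpha,\beta$ are positive constants, and the $n\chi_i$ are independent $\chi^2_n$ variables. Each polynomial has one variable per hidden node and one term per path from a noise source to $Y$. Since $\chi_i\to1$, the renormalized trace $\tau_n(C_{YY})=\operatorname{tr}(C_{YY})/n$ sees only $\sigma+\alpha+\beta$. We will show that the traces of the powers of $C_{YY}$ determine the entire polynomial.

Section 2 proves this for arbitrary graphs and then recovers the graph from the polynomial. Section 3 gives a consistent inference rule, and Section 4 considers extensions.

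## 2 Identifiability results

A *network* is a finite DAG with exactly one source $\circ$, exactly one sink $r\ne\circ$, and a weight $w_{uv}>0$ on each arrow $u\to v$. The other nodes are *hidden*. Each hidden node has a rational dimension ratio $d_v>0$, and $d_r=1$. The source only keeps track of the noise. Arrows that do not start in $\circ$ are called *proper*.

For $n$ such that all $d_vn$ are integers, define variables of dimension $d_vn$ by
$$X_v=\sum_{u\to v\ \text{proper}}A_{vu}X_u+E_v\qquad(v\neq\circ).\tag{1}$$
The entries of the matrices $A_{vu}$ are independent with law $\mathcal N(0,w_{uv}/n)$. The $E_v$ are uncorrelated and have covariance $w_{\circ v}\mathbf I$. If the arrow $\circ\to v$ is absent, we put $w_{\circ v}=0$, so that $X_v$ depends deterministically on its parents. The matrices are drawn once, and we observe only the covariance matrix $C_{YY}$ of $Y:=X_r$.

A *route* is a directed path from $\circ$ to $r$. By acyclicity we can identify it with its set $S$ of hidden nodes. Its *gain* $W_S$ is the product of its weights. The *route polynomial* is
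$$P(Z):=\sum_{\text{routes }S}W_SZ^S,\qquad Z^S:=\prod_{v\in S}Z_v .$$
Two networks are *equivalent* if a bijection of their hidden nodes preserves $d$ and $P$.

Rescaling the hidden variables replaces $w_{uv}$ by $w_{uv}c_v/c_u$, where $c_\circ=c_r=1$. This changes neither $C_{YY}$ nor $P$. We therefore count parameters by
$$p:=\#\{\text{arrows}\}-\#\{\text{hidden nodes}\}.$$
A network is *generic* if its weights are algebraically independent over $\mathbb Q$. This excludes only a Lebesgue null set of weights.

We first compute the spectrum, by the standard technique of linearization and Gaussian integration by parts [10]. The R-transform of a moment series $m(t)=\sum_{k\ge0}m_kt^k$ is the power series $R$ defined by $m(t)=1+tm(t)R(tm(t))$. Each of these two series determines the other.

**Theorem 1 (spectrum of the effect).** *Almost surely, $\tau_n(C_{YY}^k)$ converges for every $k$ to a polynomial $m_k$ in the weights. The R-transform of these moments is $R(y)=P(z(y))$, where $z(y)$ is the unique power series solution of*
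$$z_v=d_v+y\,z_v\,\partial_vP(z)\qquad(v\text{ hidden}).\tag{2}$$

Proof: Consider the renormalized trace of a word in the structure matrices and their transposes. By Wick's formula, its mean is a Laurent polynomial in $n$. The mean is also bounded, since the operator norms have bounded moments, so it equals a constant plus $O(1/n)$. The variance is $O(n^{-2})$ by the Gaussian Poincaré inequality. Such traces therefore converge almost surely and in $L^2$.

Let $A$ be the nilpotent block matrix $(A_{vu})$, let $C_{EE}$ be the joint noise covariance, and let $\Pi$ be the projection onto block $r$. Define formal power series in $t$ by
$$\begin{pmatrix}K&L^T\\L&M\end{pmatrix}:=\begin{pmatrix}-C_{EE}&\mathbf I-A\\ \mathbf I-A^T&-t\Pi\end{pmatrix}^{-1}.$$
Their coefficients are polynomials in $A,A^T,C_{EE},\Pi$, and
$$L=\mathbf I+C_{EE}K+AL,\qquad M=C_{EE}L^T+AM,\qquad K=t\Pi L+A^TK.\tag{3}$$
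Eliminating $K$ and using $A\Pi=0$ shows that the block $(r,r)$ of $L$ is $(\mathbf I-tC_{YY})^{-1}$.

Let $x_v,y_v,z_v$ be the coefficientwise limits of $n^{-1}$ times the trace of the block $(v,v)$ of $M,K,L$, respectively. In particular, $z_r=m(t)$. We take block traces in (3) and integrate by parts, using
$$\frac{\partial L_{ji}}{\partial A_{ij}}=M_{jj}K_{ii}+L_{ji}^2,\quad
\frac{\partial M_{ji}}{\partial A_{ij}}=M_{jj}L_{ii}+L_{ji}M_{ji},\quad
\frac{\partial K_{ij}}{\partial A_{ij}}=K_{ii}L_{jj}+L_{ji}K_{ij}.$$
In each case the second summand produces a single trace with a factor $n^{-2}$, which vanishes in the limit. Hence
$$z_v=d_v+a_vy_v,\qquad x_v=a_vz_v,\qquad y_v=b_vz_v.\tag{4}$$
Here $a_v=\sum_{u\to v}w_{uv}x_u$ with $x_\circ:=1$. Further, $b_r=t$, and $b_v=\sum_{v\to u}w_{vu}y_u$ for hidden $v$.

Take $y:=y_r=tm(t)$ as the new variable. By iteration, $a_v$ is the sum, over all paths from $\circ$ to $v$, of the product of their weights and of the $z_u$ at their interior nodes. For hidden $v$, the series $b_v/y$ is the same sum over paths from $v$ to $r$. Thus $a_vb_v=y\,\partial_vP(z)$ and $a_r=P(z)$. The first equation of (4) now gives (2) and $m=1+yP(z)$. $\square$

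We refer to the sequence $(m_k)$ as the *limit spectrum*. Equivalent networks have the same limit spectrum, and our aim is the converse.

It helps to multiply all hidden dimensions by an indeterminate $\lambda$. From now on, $z_v\in\mathbb Q[w,\lambda][[y]]$ denotes the solution of
$$z_v\bigl(1-y\,\partial_vP(z)\bigr)=\lambda d_v .\tag{5}$$
Only $\lambda=1$ is observed. Substitution shows that
$$z\bigl(y;\lambda,(W_S)\bigr)=\lambda\,z\bigl(y;1,(\lambda^{|S|-1}W_S)\bigr).\tag{6}$$
Put $F_v:=z_v-\lambda d_v=yz_v\partial_vP(z)$ and $\zeta_v:=z_v/(\lambda d_v)$, and define
$$\Phi:=yP(z)-\sum_vF_v+\lambda\sum_vd_v\log\zeta_v .\tag{7}$$
Equation (5) says that this expression is stationary in $z$. Hence $\Phi=\int_0^yP(z)\,dy$, and the limit spectrum determines $\Phi$ at $\lambda=1$. Formula (7) is what the $\chi^2$ variables of Section 1 suggest, in view of the link between R-transforms and rank-one spherical integrals [11].

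We will compare tangent spaces of two models, as is common in proofs of generic identifiability [12, 13]. Derivations are a convenient way to do this. A *derivation* of $\mathbb C$ is an additive map $\delta:\mathbb C\to\mathbb C$ that obeys the product rule. Derivations form a complex vector space and vanish on $\mathbb Q$. Numbers $c_1,\dots,c_k$ are algebraically independent if and only if $(\delta c_1,\dots,\delta c_k)$ takes all values in $\mathbb C^k$ [14, Ch. VIII]. We apply $\delta$ to polynomials and power series coefficientwise. Stationarity gives
$$\delta\Phi=y\,(\delta P)(z).\tag{8}$$

Let $P_e$ be the sum of the terms of $P$ whose route uses the arrow $e$, and let $\mathcal T$ be the complex span of the $P_e$. It contains each $Z_v\partial_vP$. A *flow* is a vector indexed by the arrows whose inflow equals its outflow at each hidden node. The indicator vector $\mathbf 1_S$ of the arrows of a route is a flow.

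**Lemma 1 (tangent space).** *The vectors $\mathbf 1_S$ span the space of flows. This space and $\mathcal T$ have dimension $p$, and $\delta P\in\mathcal T$ for all $\delta$. The polynomials $\delta P$ fill $\mathcal T$ if and only if the network can be rescaled to a generic one.*

Proof: The conservation laws are independent, so the flows have dimension $p$. The sum of all $\mathbf 1_S$ is positive on every arrow, and every nonnegative flow decomposes into routes. Hence the $\mathbf 1_S$ span the flows. The incidence matrix of routes and arrows thus has rank $p$, which is also $\dim\mathcal T$.

We have $\delta P=\sum_e(\delta w_e/w_e)P_e$, and for generic weights these polynomials fill $\mathcal T$. Conversely, if they fill $\mathcal T$, then $p$ of the gains are algebraically independent. Rescale with positive numbers $c_v$ that are algebraically independent over $\mathbb Q(w)$. The field generated by the new weights contains the gains. Multiplying along a path from $\circ$ to $v$ shows that it also contains a nonzero $\mathbb Q(w)$-multiple of each $c_v$. Its transcendence degree is therefore the number of arrows. $\square$

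The next lemma moves from the observed solution of (5) to one where a single route dominates. We write $\sim$ for equality of the leading terms of Laurent series in $\varepsilon$.

**Lemma 2 (isolating a route).** *Let $S$ be a route of a generic network, with $\ell:=|S|\ge1$. Let $\mathbb C[\lambda,y,z]$ be the ring generated by $\lambda$, $y$ and the series $z_v$. There is a $\mathbb C[\lambda]$-algebra homomorphism*
$$\varphi:\mathbb C[\lambda,y,z]\to\mathbb C((\varepsilon))[[\lambda]]$$
*such that, with $\bar h:=\varphi(h)|_{\lambda=0}$,*
$$\bar y\sim\varepsilon^{\ell-1}/W_S,\qquad \bar z_v\sim1/\varepsilon\ \ (v\in S),\qquad\bar z_u=0\ \ (u\notin S).$$

Proof: We construct a second solution of (5) and show that it satisfies the same algebraic relations as the first.

Start with $\lambda=0$. Put $Z_u=0$ for $u\notin S$, $Z_v=\xi_v/\varepsilon$ for $v\in S$, and $y=\eta\varepsilon^{\ell-1}/W_S$. Fix $\xi_{v_0}=1$ for one $v_0\in S$. The equations $y\,\partial_vP(Z)=1$ for $v\in S$ become
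$$\eta\prod_{u\in S\setminus\{v\}}\xi_u+\varepsilon\cdot(\text{polynomial in }\varepsilon,\eta,\xi)=1 .$$
At $\varepsilon=0$ they are solved by $\eta=\xi_v=1$. The linearized equations force all increments of the $\xi_v$ to be equal, hence zero, and then the increment of $\eta$ vanishes too. The formal implicit function theorem gives a power series solution in $\varepsilon$. Its coefficients lie in $\mathbb Q(W_T:T\subseteq S)$.

For $u\notin S$, this solution does not involve the weights of the arrows leaving $u$. The value of $y\,\partial_uP(Z)$ is a homogeneous linear form in these weights, so by genericity it differs from $1$. The Jacobian of (5) with respect to $y$ and $(Z_v)_{v\ne v_0}$ is therefore block triangular and invertible. Our solution thus lifts to a solution $(y^*,z^*)$ of (5) in $\mathbb Q(w)((\varepsilon))[[\lambda]]$ with $z^*_{v_0}=1/\varepsilon$.

Now let the weights vary. Let $\mathcal X$ be the variety of complex solutions $(w,\lambda,y,Z)$ of (5) with $\lambda$ and all weights nonzero. To see that $\mathcal X$ is irreducible, take any $y$, any $\lambda\neq0$, nonzero weights $\omega$ with route polynomial $P^\omega$, and nonzero numbers $U_v$. Put
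$$Z_v=\lambda d_v+yU_v\partial_vP^\omega(U),\qquad w_{vu}=\omega_{vu}U_v/Z_v\ \ (v\ne\circ),\qquad w_{\circ u}=\omega_{\circ u},$$
wherever all $Z_v\ne0$. Every term of $P^w(Z)$ then equals the corresponding term of $P^\omega(U)$, so we obtain a point of $\mathcal X$. Every point arises in this way, from $(\omega,U)=(w,Z)$. Hence $\mathcal X$ is the image of an irreducible variety.

Near $y=0$, the variables $(w,\lambda,y)$ are local coordinates on $\mathcal X$. So $\dim\mathcal X$ is the number of arrows plus two. The tuples $(w,\lambda,y,z)$ and $(w,\lambda,y^*,z^*)$ both attain this transcendence degree over $\mathbb Q$, the second because it contains $1/\varepsilon$. Both are thus generic points of $\mathcal X$, and they satisfy the same polynomial relations over $\mathbb Q$.

Finally, a relation among $\lambda,y,z$ over $\mathbb C$ splits into relations over $\mathbb Q(w)$ when its coefficients are expanded in a basis of $\mathbb C$ over $\mathbb Q(w)$. Hence $y\mapsto y^*$, $z\mapsto z^*$ defines $\varphi$. $\square$

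**Lemma 3 (independence of routes).** *In a generic network, the series $z^S|_{\lambda=1}$, indexed by the routes $S$, are linearly independent over $\mathbb C$.*

Proof: A nontrivial relation would give one with coefficients in $\mathbb Q[w]$, which then holds identically in $w$. Multiply the weights leaving $\circ$ by $1/\lambda$ and all others by $\lambda$. By (6) we obtain a nontrivial relation $\sum_Sc_S(\lambda)z^S=0$. After multiplication by a power of $\lambda$, the $c_S$ are polynomials that do not all vanish at $0$.

Choose $S$ minimal under inclusion with $c_S(0)\ne0$. If $S=\emptyset$, setting $\lambda=0$ gives a contradiction, since then $z=0$. Otherwise Lemma 2 gives $c_S(0)\bar z^S=0$, which is also false. $\square$

We can now prove the main result. Primes refer to the second network.

**Theorem 2 (the spectrum determines the route polynomial).** *Let $G$ be a generic network and $G'$ any network with the same limit spectrum. Then $p'\ge p$. If $p'=p$, the networks are equivalent. In particular, two generic networks have the same limit spectrum if and only if they are equivalent.*

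Proof: *Step 1: counting parameters.* At $\lambda=1$ we have $\Phi=\Phi'$. By (8),
$$P(z)=P'(z')\qquad\text{and}\qquad(\delta P)(z)=(\delta P')(z')\ \text{ for all }\delta.\tag{9}$$
By Lemmas 1 and 3, the series $(\delta P)(z)$ fill a space of dimension $p$. So the polynomials $\delta P'$ fill a subspace of $\mathcal T'$ of dimension at least $p$, and $p'\ge p$. If $G'$ is generic too, symmetry gives $p'=p$.

Assume $p'=p$ from now on. By Lemma 1 we may rescale $G'$ to be generic, so the two networks play symmetric roles.

*Step 2: passing to all $\lambda$.* At $\lambda=1$, equations (7) and (9) give
$$\sum_vF_v-\sum_jF'_j=\sum_vd_v\log\zeta_v-\sum_jd'_j\log\zeta'_j .$$
The series $z,z'$ are algebraic functions of $y$, since they solve polynomial systems with invertible Jacobian. They are therefore meromorphic on a common compact Riemann surface. The differential of the right side has at most simple poles, whereas a pole of the left side would give its differential a multiple pole. So the left side is constant, and it vanishes at $y=0$. (This is Liouville's classical separation of algebraic and logarithmic terms.) With a common denominator $s$ of all dimension ratios, we obtain
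$$\sum_vF_v=\sum_jF'_j,\qquad\prod_v\zeta_v^{\,sd_v}=\prod_j(\zeta'_j)^{sd'_j}.\tag{10}$$

By Lemma 1 there is a derivation $\delta_0$ with $\delta_0P=\sum_vZ_v\partial_vP$, that is, $\delta_0W_S=|S|W_S$. By (9) and (10),
$$y(\delta_0P')(z')=\sum_vF_v=\sum_jF'_j=y\sum_T|T|\,W'_T(z')^T .$$
Lemma 3 gives $\delta_0W'_T=|T|W'_T$ for all routes $T$ of $G'$.

The coefficient of $y^k$ in $\Phi|_{\lambda=1}$ is a form of degree $k$ in the gains, with rational coefficients. Let $c_{ki}$ be the sum of its terms in $W_{S_1}\cdots W_{S_k}$ with $|S_1|+\dots+|S_k|=i$. Then $\delta_0c_{ki}=ic_{ki}$, and likewise for $c'_{ki}$. Applying powers of $\delta_0$ to $\sum_ic_{ki}=\sum_ic'_{ki}$ gives a Vandermonde system, so $c_{ki}=c'_{ki}$.

By (6), the coefficient of $y^k$ in $\Phi$ is $\sum_i\lambda^{1-k+i}c_{ki}$. Thus $\Phi=\Phi'$ identically in $\lambda$, and so is (9). The argument for (10) now applies to every $\lambda>0$, so (10) holds identically as well.

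*Step 3: following one route into the other network.* For each hidden node $j$ of $G'$, choose $\delta_j$ with $\delta_jP'=Z_j\partial_jP'$. By (9),
$$z'_j=\lambda d'_j+y(\delta_jP)(z)\in\mathbb C[\lambda,y,z].\tag{11}$$
Let $S$ be a route of $G$ with $\ell=|S|\ge1$. Apply Lemma 2 and put $S':=\{j:\bar z'_j\ne0\}$. Write $d(S):=\sum_{v\in S}d_v$. We claim:

- (a) $d'(S')=d(S)$.
- (b) $|S'|\ge\ell$. In case of equality, $S'$ is a route of $G'$ and $W'_{S'}=W_S$.
- (c) If $\delta W'_T=0$ for all routes $T\subseteq S'$ of $G'$, then $\delta W_S=0$.

By (5), $\varphi(z'_j)$ divides $\lambda$. Its order in $\lambda$ is therefore $0$ for $j\in S'$ and $1$ otherwise. The same holds for $\varphi(z_v)$ and $S$. Comparing orders in the second identity of (10), after clearing denominators, gives (a).

By (11), each $\bar z'_j$ has at most a simple pole in $\varepsilon$. On the other hand, $P'(\bar z')=P(\bar z)\sim W_S\varepsilon^{-\ell}$. Hence $S'$ contains a route with at least $\ell$ nodes. If $|S'|=\ell$, this route is $S'$, and its term is the only one with a pole of order $\ell$. Thus
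$$W'_{S'}(\bar z')^{S'}\sim W_S\varepsilon^{-\ell}.$$
For $j\in S'$, it follows that $\bar z'_j=\bar y\,\bar z'_j\partial_jP'(\bar z')\sim\bar y\,W_S\varepsilon^{-\ell}\sim1/\varepsilon$. Inserting this above proves (b).

Under the hypothesis of (c), we have $(\delta P')(\bar z')=0$. The coefficient of $\varepsilon^{-\ell}$ in $(\delta P)(\bar z)$ is $\delta W_S$, so (9) proves (c).

*Step 4: a common basis of routes.* Assign to each route of either network the linear functional
$$\Lambda_S(\delta):=\delta W_S/W_S=\sum_{e\text{ on }S}\delta w_e/w_e ,$$
with primes for $G'$. Within each network, these functionals satisfy exactly the linear relations of the vectors $\mathbf 1_S$, by genericity. Call a route *shared* if its gain is also the gain of a route of the other network. We show that the functionals of shared routes span all the others.

Order the routes of both networks by increasing total dimension and, for equal total dimension, by decreasing number of nodes. We use induction along this order. An empty route is shared, as we see by setting $\lambda=0$ in $P(z)=P'(z')$. Let $S$ be a nonempty route, say of $G$, that is not shared. Then $|S'|>|S|$ by (b). By (a), every route $T\subseteq S'$ of $G'$ strictly precedes $S$: either its total dimension is smaller, or $T=S'$ and it has more nodes. By (c), $\Lambda_S$ is a linear combination of the functionals of these routes. This completes the induction.

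We can therefore choose routes $S_1,\dots,S_p$ of $G$ and $T_1,\dots,T_p$ of $G'$ that form bases of the respective flow spaces and satisfy $W_{S_i}=W'_{T_i}$.

*Step 5: matching the nodes.* The series $f_e:=yP_e(z)$ form the flow $f=\sum_SyW_Sz^S\mathbf 1_S$. Write $f=\sum_ig_i\mathbf 1_{S_i}$ and $f'=\sum_ig'_i\mathbf 1_{T_i}$. Equation (8) reads $\delta\Phi=\sum_ig_i\Lambda_{S_i}(\delta)$, and likewise for $\Phi'$. The two networks have the same $p$ independent functionals, so $g=g'$. Since $F_v$ is the flow through $v$,
$$F_v=\sum_{i:\,v\in S_i}g_i,\qquad F'_j=\sum_{i:\,j\in T_i}g_i .\tag{12}$$
None of these sums is empty, because the chosen routes span the flows.

Set $\lambda=1$. In the notation of (4), we have $f_{uv}=w_{uv}x_uy_v$ and $x_vy_v=F_v(d_v+F_v)\neq0$ for hidden $v$. Multiplying along a route gives
$$yW_S=\frac{\prod_{e\text{ on }S}f_e}{\prod_{v\in S}F_v(d_v+F_v)} .$$
So $\mathbb Q(g_1,\dots,g_p)$ contains the $p$ algebraically independent elements $yW_{S_i}$. The $g_i$ are therefore algebraically independent over $\mathbb Q$, and (10) becomes a polynomial identity in them:
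$$\prod_v(1+F_v/d_v)^{sd_v}=\prod_j(1+F'_j/d'_j)^{sd'_j}.$$
Each factor $1+F_v/d_v$ is irreducible, has constant term one, and determines both $d_v$ and the index set in (12). Unique factorization gives a bijection of the hidden nodes that preserves these data.

Identify the nodes by this bijection. Then $d'=d$, and (12) gives $z'=z$ for all $\lambda$. Hence $S'=S$ in Step 3. By (b), every nonempty route of $G$ is a route of $G'$ with the same gain. The converse follows by symmetry, and the constant terms agree by Step 4. Thus $P=P'$. $\square$

It remains to read the graph from $P$. A deterministic chain gives a single monomial, which does not reveal the order of the nodes. Noise changes this, because a route can then start anywhere.

Call a network *noisy* if $\circ$ has an arrow to every other node. Then $p-1$ is the number of proper arrows. We rescale so that the hidden noise variances are one, and for the rest of this section "arrow" means proper arrow.

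A *fan* is a connected set $K$ of at least two hidden nodes with the following property: for some $q\notin K$, the arrows between $K$ and the rest of the graph are exactly the arrows $u\to q$, one for each $u\in K$. To *reverse* the fan is to replace every arrow $u\to v$ inside $K$ by $v\to u$, with weight
$$w'_{vu}=w_{uv}w_{vq}/w_{uq}.\tag{13}$$
Every fan forms a triangle with $q$, so graphs without triangles have no fans. Reversal is a special case of the cut-transpose operation studied in [15].

**Theorem 3 (the spectrum determines the graph).** *Let $G$ be a generic noisy network. No noisy network with fewer arrows has the same limit spectrum. Those with equally many arrows and the same limit spectrum are, up to relabelling, exactly the networks obtained from $G$ by reversing fans.*

Proof: A route that meets a fan begins $v_1\to\dots\to v_k\to q$ with all $v_i\in K$. The factors in (13) telescope, so $v_k\to\dots\to v_1\to q$ has the same gain after reversal. Thus reversal preserves $P$.

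The claim about fewer arrows follows from Theorem 2. Let $G'$ have equally many arrows and the same limit spectrum. By Theorem 2 and its first step, we may assume that $P'=P$ and $d'=d$, and that the normalized weights are algebraically independent within each network.

Let the *level* of $v$ be the length of a shortest directed path from $v$ to $r$. For hidden $v$, this is the least size of a route containing $v$, so it is the same in both networks. Call an arrow *steep* if it lowers the level by one. A route with exactly one node on each of the levels $1,\dots,\ell$ must be traversed in decreasing order of level. Every steep arrow starts such a route, and its weight is a gain or a ratio of two gains. Hence the networks have the same steep arrows, with the same weights.

Let $u\to v$ be a non-steep arrow of $G$. Then $v$ is hidden. Choose any steep arrow $v\to q$ and continue by steep arrows to obtain a route $S$. The route $S\cup\{u\}$ has gain $w_{uv}W_S$. In $G'$ the nodes of $S$ keep their order, and $u$ is inserted somewhere. If $u$ came after $q$, deleting $v$ would give a route with gain $w_{uv}W_S/w_{vq}$. This is impossible, since in $G$ the gain of a route avoiding $v$ does not involve $w_{uv}$. Two cases remain:

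1. $G'$ contains $u\to v$, with the same weight.
2. $G'$ contains $v\to u\to q$, with $w'_{vu}w'_{uq}=w_{uv}w_{vq}$. We then call the edge *reversed*.

By symmetry, the two graphs have the same undirected edges.

In case 2, the level of $u$ is at most that of $v$, and by symmetry the levels are equal. So $u\to q$ is steep, and (13) holds. It holds for every steep arrow $v\to q$, so algebraic independence allows only one such arrow. By symmetry, $u\to q$ is the only steep arrow out of $u$. All nodes of a connected component $K$ of reversed edges therefore have the same unique steep successor $q$.

The weights of an edge in the two networks differ at most by a ratio of steep weights. Comparing gains shows that each route uses the same non-steep edges in both networks.

Suppose that an unreversed arrow other than $u\to q$ touches $u\in K$. Let $v$ be joined to $u$ by a reversed edge. By exchanging $G$ and $G'$, we may prescribe the orientation of that edge in $G$.

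If the unreversed arrow is $u\to x$, it is not steep. Take $v\to u$ in $G$. A route beginning $v\to u\to x$ would have to use both $u\to v$ and $u\to x$ in $G'$, which is impossible.

If the unreversed arrow is $x\to u$, take $u\to v$ in $G$. Consider the route that begins $x\to u\to v\to q$ and continues steeply. In $G'$ it uses $v\to u$, while $x$ precedes $u$ and $q$ follows $u$. So it begins $x\to v\to u\to q$. The arrow $x\to v$ is unreversed, since $G$ is acyclic. Comparing gains by (13) gives $w_{xu}=w_{xv}$, a contradiction.

Hence $K$ is a fan, and all arrows inside it are reversed. $\square$

This answers the question of [1] for the present model under arbitrary hidden confounding, without any joint observation of the two variables.

**Corollary 1 (cause and effect from two separate spectra).** *Let $X$ and $Y$ be distinct variables in a system (1) on any DAG, with noise at every node and algebraically independent weights. If $X$ has a parent, the limit spectra of $C_{XX}$ and $C_{YY}$, together with the ratio of their dimensions, determine whether $X$ is an ancestor of $Y$.*

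Proof: Each variable forms a generic noisy network with its ancestors, after a rational change of the unit $n$. By Theorem 3, each spectrum yields a finite list of weighted graphs that contains the true one. Use a common unit and normalize all noise variances to one. This is possible because those of $X$ and $Y$ are the constant terms of the route polynomials.

If $X$ is an ancestor of $Y$, a graph in the list for $X$ occurs as the ancestral graph of a hidden node in the list for $Y$. If it is not, the weight of an arrow into $X$ is transcendental over all weights in the list for $Y$. Fan reversals do not change that weight, so no such match exists. $\square$

## 3 Inference algorithm

Fix a finite list of graphs with dimension ratios and a compact interval of positive weights. Let $\mathcal N$ be the resulting class of networks. For each pair of list entries, apply Hilbert's basis theorem to the polynomials $m_k(w)-m'_k(w')$. This gives a number $k_0$ such that the first $k_0$ moments determine the limit spectrum within $\mathcal N$.

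**Algorithm 1 (hidden causes from traces).**

1. Compute $\tau_n(C_{YY}^k)$ for $k=1,\dots,k_0$.
2. Retain the networks in $\mathcal N$ whose moments, computed from Theorem 1, lie within $n^{-1/4}$ of these values.
3. Output a retained network with the smallest $p$, if there is one.

**Theorem 4 (consistency).** *Let the true network be a generic member of $\mathcal N$. Almost surely, after relabelling, the output has the true dimension ratios and routes for all large $n$, and its gains converge to the true ones. If all networks in $\mathcal N$ are noisy, the output graph is eventually correct up to reversal of fans.*

Proof: The traces have bias $O(1/n)$ and variance $O(n^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, the true network is eventually retained. The output then has $p'\le p$.

Every subsequence of outputs has a further subsequence with a fixed list entry and convergent weights. Its limit has the true first $k_0$ moments, and hence the true limit spectrum. Theorems 2 and 3 apply to this limit. The graph, the dimension ratios and the routes depend only on the list entry, so the claims follow. $\square$

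The same proof works with estimates of the traces whose error is almost surely $o(n^{-1/4})$.

For a finite list, algebraic independence is only a device of the proof. The weights for which Theorem 2 fails against a competitor from $\mathcal N$ form a semialgebraic null set, by the Tarski–Seidenberg theorem. They therefore lie in the zero set of one nonzero polynomial, and Theorem 4 holds outside that set.

## 4 Outlook: other mechanisms

Theorem 2 allows deterministic mechanisms, and the remaining ambiguity can then be described by a known result. Merge $\circ$ and $r$ into one node. The weight matrix becomes irreducible, and its nonzero principal minors are the gains up to sign. By [15, Theorem 1.1], two irreducible matrices have the same principal minors if and only if they are related by a sequence of cut-transposes
$$\begin{pmatrix}B_1&ab^T\\ce^T&B_2\end{pmatrix}\longmapsto\begin{pmatrix}B_1&ac^T\\be^T&B_2^T\end{pmatrix},$$
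followed by a diagonal similarity and possibly a transposition. Here $a,b,c,e$ are vectors. These operations thus account for all coincidences of spectra among generic networks.

The simulations in [1] draw the covariances of input and noise as $BB^T$ with Gaussian $B$. Such a covariance is produced by one more hidden parent, so these models are networks in our sense. Arbitrary noise covariances cannot be admitted, since every spectrum could then belong to a variable without parents. It would be interesting to know which intermediate classes of noise and structure matrices preserve identifiability, and what happens under feedback.

## 5 Discussion

Independently chosen structure matrices leave far more in an effect than a total amount of anisotropy. In the model (1) with generic weights, the limit spectrum carries exactly the information in the hidden dimensions and the route polynomial. Noise lowers the performance of the trace method in the experiments of [1]. Here it is what makes the order of the hidden variables identifiable.

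Some condition on the competing network is necessary. Splitting a hidden vector into two halves gives a non-generic network with more arrows and the same $C_{YY}$. This is why Theorem 2 requires the competitor to be generic or to have no more parameters.

Our results concern identifiability and consistency. We have not bounded $k_0$ or the dimension needed for a reliable decision, Algorithm 1 searches exhaustively, and we report no experiments. We expect weak or remote ancestors to require very large dimensions.
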